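# Attainable tail dependence in joint chance constraints with light-tailed elliptical rows

Claude

*Autonomous unpublished manuscript*

**Abstract** Copula models of the constraint $\mathbb P\{Tx\le h\}\ge p$ prescribe the law of each row of $T$ and, separately, the dependence between the components of $Tx$. Since one matrix must serve all decisions $x$, the first choice restricts the second. We determine this restriction in the limit $p\to1$ for elliptical rows with Weibull-type tails, including normal, Laplace and logistic rows. To each direction $x$ we attach an explicit convex set generated by translates of normal densities. The tail dependence function of $Tx$, where it exists, belongs to this set for almost every $x$. Conversely, every continuous selection from these sets is attained by a single matrix. For two rows we obtain a sharp analogue of the Fréchet–Hoeffding upper bound, and a criterion, exact up to a factor of 16, for a Gumbel–Hougaard tail to be attainable. For many rows, minimizing the risk is a Kakeya-type problem, and a most dependent matrix need not exist.

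**Keywords** Chance constrained programming · Elliptical distributions · Tail dependence · Archimedean copulas · Fréchet–Hoeffding bound · Kakeya sets

**Mathematics Subject Classification** 90C15 · 60G70 · 62H05

## 1 Introduction

Consider the chance-constrained problem

$$\min c^Tx\quad\text{subject to}\quad \mathbb P\{Tx\le h\}\ge p,\quad x\in X\subseteq\mathbb R^n, \tag{1}$$

where the rows $t_1^T,\dots,t_K^T$ of $T$ are elliptical, with locations $\mu_k$ and scale matrices $\Sigma_k\succ0$. The standardized variable

$$\xi_k(x):=\frac{(t_k-\mu_k)^Tx}{\sqrt{x^T\Sigma_kx}}$$

has a distribution function $\Psi_k$ that does not depend on $x\ne0$. Hence

$$\mathbb P\{Tx\le h\}=C_x\big(\Psi_1(g_1(x)),\dots,\Psi_K(g_K(x))\big),\qquad g_k(x):=\frac{h_k-\mu_k^Tx}{\sqrt{x^T\Sigma_kx}}, \tag{2}$$

where $C_x$ is the copula of $Tx$. Cheng, Houda and Lisser [4] take $C_x$ to be a fixed Archimedean copula and derive convexity results and conic approximations. Their Gumbel–Hougaard example interpolates between independent rows and the Fréchet–Hoeffding upper bound, at which (1) reduces to individual chance constraints.

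At one prescribed $x$, any copula is compatible with the row laws. But the joint law of the rows is fixed before $x$ is chosen, and it determines all the copulas $C_x$ at once. We therefore ask: *how dependent can rows with given laws be, simultaneously for all decisions?* For $p$ close to one, the relevant part of $C_x$ is its upper tail dependence function. We answer the question at that level for $n,K\ge2$ and rows with Weibull-type tails (Assumption 1).

- Theorem 1 characterizes the attainable continuous families of tail dependence functions, for any number of rows.
- For two rows, Theorem 2 gives a single matrix that is most dependent in the tail. Its tail dependence coefficient is one minus the total variation distance between two explicit normal laws on $\mathbb R^{n-1}$.
- For two rows, Theorem 3 defines an explicit index $\Delta(x)$ of mismatch between the row laws. The Gumbel–Hougaard tail with parameter $\theta>1$ is attainable where $\theta\Delta\le1/2$, and at almost no point where $\theta\Delta\ge8$.
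- Theorem 4 exhibits $K$ normal rows in $\mathbb R^3$ for which the natural extension of the two-row optimum misses the least risk by a factor of order $\ln K$.

All results are asymptotic as $p\to1$ with $n$ and $K$ fixed. The impossibility statements hold for almost every direction $x$. Student rows and rows with bounded support are not covered.

### 1.1 Survey of literature

Copulas were brought into the convexity theory of chance constraints by Henrion and Strugarek [10] for random right-hand sides, where no compatibility problem arises. They were applied to random matrices by Houda and Lisser [11] and in [4]. Nguyen, Lisser and Liu [15] and Zhang and Lisser [19] let the Gumbel–Hougaard parameter depend on $x$. These works take the family $(C_x)$ as given.

Genest, Quesada Molina and Rodríguez Lallena [7] showed that only the product copula can join arbitrary multivariate distribution functions. Multivariate substitutes for comonotonicity and for copulas were developed by Puccetti and Scarsini [16] and by Fan and Henry [6]. That literature concerns the joint law of the vectors, whereas (2) involves the copulas of all their projections on a common direction.

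The extremes of a single light-tailed elliptical row are well understood. Near the direction in which the row is largest, its projections have a Gaussian profile; see Berman [2], Hüsler and Reiss [13] and Hashorva [9]. This is the storm profile of Smith [17]. Genton, Padoan and Sang [8] constructed particular multivariate models from such profiles. To our knowledge, neither the set of all tail structures compatible with given rows nor a sharp bound over all their couplings has been determined before. Our proofs also use Anderson's inequality [1], the Hellinger transform [18], and the arguments of Córdoba [5] and Keich [14] for planar Kakeya sets.

Section 2 introduces the admissible functions. Section 3 proves an inequality valid for all couplings and a matching construction. The main theorems are in Section 4, examples in Section 5, and conclusions in Section 6.

## 2 Preliminaries

Let $d:=n-1$, and let $S$ be the unit sphere of $\mathbb R^n$, with surface measure $dx$ and area $\omega$. Products of vectors in $\mathbb R^K$ are componentwise, and $\mathbf 1:=(1,\dots,1)$.

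### 2.1 Elliptically symmetric rows

**Assumption 1.** *Each row has the form $t_k=\mu_k+R_k\Sigma_k^{1/2}U_k$, where $\Sigma_k\succ0$, $U_k$ is uniform on $S$, and $R_k$ is independent of $U_k$ with a continuous positive density on $(0,\infty)$. The function $\Lambda_k(r):=-\ln\mathbb P\{R_k>r\}$ satisfies*

$$\lim_{r\to\infty}\frac{r\Lambda_k'(r)}{\Lambda_k(r)}=\beta_k\in(0,\infty).$$

This assumption is in force throughout. By l'Hôpital's rule, it holds with $\beta_k=2$ for the normal and logistic radial densities of [4, Table 2], and with $\beta_k=1$ for the Laplace one. A *coupling* is any random matrix whose rows have the prescribed laws.

### 2.2 Dependence

Since $\xi_k(x)$ depends only on the direction of $x$, we take $x\in S$. The variable

$$Y_k(x):=\frac1{1-\Psi_k(\xi_k(x))}$$

satisfies $\mathbb P\{Y_k(x)>s\}=1/s$ for $s\ge1$. For $\varepsilon>0$ and $w\in\mathbb R_+^K$ put

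$$\ell_x^\varepsilon(w):=\varepsilon^{-1}\,\mathbb P\Big\{\max_k w_kY_k(x)>1/\varepsilon\Big\}.$$

If $h$ is such that row $k$ is violated with probability $\varepsilon w_k$, then the joint constraint is violated with probability $\varepsilon\ell_x^\varepsilon(w)$. These functions are bounded by $\sum_kw_k$ and are 1-Lipschitz in $w$ for the norm $\|\cdot\|_1$.

The limit $\ell_x:=\lim_{\varepsilon\to0}\ell_x^\varepsilon$, when it exists, is the *(stable) tail dependence function* of $C_x$. Independence gives $\sum_kw_k$, and the Fréchet–Hoeffding upper bound gives $\max_kw_k$.

We say that an Archimedean copula with generator $\psi$ has *index* $\theta\in(1,\infty)$ if $s\mapsto\psi(1-s)$ is regularly varying at zero with index $\theta$. Its tail dependence function is then $\|w\|_\theta=(\sum_kw_k^\theta)^{1/\theta}$ [3]. The Gumbel–Hougaard and Joe copulas with parameter $\theta>1$ have index $\theta$.

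### 2.3 Admissible functions

Let $f_{k,x}$ be the centered normal density on the hyperplane $x^\perp$ whose inverse covariance $H_k(x)$ is given by

$$y^TH_k(x)y:=\beta_k\left(\frac{y^T\Sigma_ky}{x^T\Sigma_kx}-\frac{(y^T\Sigma_kx)^2}{(x^T\Sigma_kx)^2}\right),\qquad y\in x^\perp. \tag{3}$$

For $w\in\mathbb R^K_+$ and $b=(b_1,\dots,b_K)\in(x^\perp)^K$ put

$$N_x(w,b):=\int_{x^\perp}\max_k\,w_kf_{k,x}(y-b_k)\,dy.$$

This function is sublinear and 1-Lipschitz in $w$.

**Definition 1.** The set $\mathcal L_x$ of *admissible functions* is the closure, for uniform convergence on $[0,1]^K$, of the finite sums

$$w\mapsto\sum_iN_x(a^iw,b^i),\qquad a^i\in\mathbb R_+^K,\quad\sum_ia^i=\mathbf 1,\quad b^i\in(x^\perp)^K. \tag{4}$$

The set $\mathcal L_x$ is convex and compact, and it contains $\sum_kw_k$. Requiring all $a_k^i>0$ does not change it. Approximation by simple functions shows that

$$\int N_x(a\,\cdot\,,0)\,d\sigma\in\mathcal L_x\quad\text{if $\sigma$ is a finite measure, $a\ge0$ and $\textstyle\int a\,d\sigma=\mathbf 1$.} \tag{5}$$

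If a rotation $O$ sends $x$ to $x'$, then for all $b$

$$|N_x(w,b)-N_{x'}(w,Ob)|\le\sum_kw_k\|f_{k,x}-f_{k,x'}\circ O\|_{L^1}. \tag{6}$$

In particular, $\mathcal L_x$ depends continuously on $x$ in the Hausdorff metric.

## 3 Tails of coupled rows

### 3.1 The profile of one row

The map $A_k(x):=\Sigma_k^{1/2}x/\|\Sigma_k^{1/2}x\|$ is a diffeomorphism of $S$. Its differential satisfies $\beta_k\|dA_k(x)y\|^2=y^TH_k(x)y$, so its Jacobian $J_k$ satisfies $\det H_k=\beta_k^dJ_k^2$. Put

$$z_k:=A_k^{-1}(U_k),\qquad \tau_k:=e^{-\Lambda_k(R_k)}J_k(z_k)/\omega.$$

The point $z_k$ has density $J_k/\omega$, and $e^{-\Lambda_k(R_k)}$ is an independent uniform variable. Hence the law of $(z_k,\tau_k)$ is the measure $dz\,d\tau$ on

$$W_k:=\{(z,\tau):z\in S,\ 0<\tau<J_k(z)/\omega\}.$$

This pair determines $t_k$, and $\xi_k(x)=R_k\,A_k(z_k)^TA_k(x)$. Thus a coupling is a probability measure on $\prod_kW_k$ whose marginal densities equal one. We write $Y_k(x)=Y_k(x;z_k,\tau_k)$ and define

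$$\delta(\tau):=\big(\max\{1,\ln(1/\tau)\}\big)^{-1/2}.$$

The next lemma is a form of the classical Gaussian profile, with the uniformity that we need.

**Lemma 1.**

1. *If $\tau\to0$, $x\to x_0$ and $(x-z)/\delta(\tau)\to y$, then $\tau\delta(\tau)^dY_k(x;z,\tau)\to f_{k,x_0}(y)$.*
2. *There are $c_1,c_2>0$ such that, for all $x\in S$ and $(z,\tau)\in W_k$,*
$$\tau\delta(\tau)^dY_k(x;z,\tau)\le c_1\exp\big(-c_2\|x-z\|^2/\delta(\tau)^2\big).$$

*Proof.* We drop the index $k$. Integrating $(\ln\Lambda)'(r)=(\beta+o(1))/r$ gives

$$1-\frac{\Lambda(r\cos\vartheta)}{\Lambda(r)}\sim\frac{\beta\vartheta^2}2\qquad(r\to\infty,\ \vartheta\to0). \tag{7}$$

Since $\cos\vartheta\le e^{-\vartheta^2/2}$ on $[0,\pi/2]$, it also gives $r_0$ such that

$$\Lambda(r\cos\vartheta)\le e^{-\beta\vartheta^2/4}\Lambda(r)\qquad(0\le\vartheta<\pi/2,\ r\cos\vartheta\ge r_0). \tag{8}$$

Let $\omega'$ be the area of the unit sphere in $\mathbb R^d$. As $s\to\infty$,

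$$1-\Psi(s)=\frac{\omega'}\omega\int_0^{\pi/2}e^{-\Lambda(s/\cos\vartheta)}\sin^{d-1}\vartheta\,d\vartheta\sim\frac1\omega\Big(\frac{2\pi}{\beta\Lambda(s)}\Big)^{d/2}e^{-\Lambda(s)}. \tag{9}$$

To see this, substitute $\vartheta=u/\sqrt{\Lambda(s)}$. Then (7) gives the limit of the integrand, and (8) gives the majorant $u^{d-1}e^{-\beta u^2/4}$.

Now let $r$ be the radius corresponding to $(z,\tau)$, and let $\vartheta$ be the angle between $A(x)$ and $A(z)$. Then $\xi=r\cos\vartheta$ and $e^{\Lambda(r)}=J(z)/(\omega\tau)$.

In part 1 we have $\Lambda(r)\delta^2\to1$ and $\beta\vartheta^2/\delta^2\to y^TH(x_0)y$. By (9) and (7),

$$\tau\delta^dY\sim J(z)\Big(\frac\beta{2\pi}\Big)^{d/2}e^{\Lambda(\xi)-\Lambda(r)}\to f_{x_0}(y).$$

For part 2, suppose first that $\xi\ge r_0$. Then $\Lambda(r)$ is comparable to $\delta^{-2}$, and (9) bounds $\tau\delta^dY$ by a constant times $e^{\Lambda(\xi)-\Lambda(r)}$. The claim follows from (8), because $\vartheta$ is comparable to $\|x-z\|$. If $\xi<r_0$, then $Y$ is bounded, and it suffices to note that $\tau=O(e^{-1/\delta^2})$ and $\|x-z\|\le2$. □

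When $x\to x_0$ and $\delta\to0$, *coordinates of scale $\delta$ at $x$* will mean the chart

$$y\mapsto O\,\frac{x_0+\delta y}{\|x_0+\delta y\|},\qquad y\in x_0^\perp,$$

where the rotations $O$ send $x_0$ to $x$ and tend to the identity. In this chart the surface element is $\delta^d(1+o(1))\,dy$, locally uniformly in $y$.

### 3.2 An inequality for all couplings

**Proposition 1.** *Let $\langle\rho,\ell\rangle:=\sum_j\rho_j\ell(w^j)$ be a finite sum with $\rho_j\in\mathbb R$ and $w^j\in\mathbb R_+^K$. For every coupling and almost every $x\in S$,*

$$\limsup_{\varepsilon\to0}\,\langle\rho,\ell_x^\varepsilon\rangle\ \ge\ m(x):=\min_{\ell\in\mathcal L_x}\langle\rho,\ell\rangle.$$

*Proof.* **Step 1: a linear minorant.** Put $g(v):=\sum_j\rho_j\max_kw_k^jv_k$ and

$$G_x(a,b):=\int_{x^\perp} g\big((a_kf_{k,x}(y-b_k))_k\big)\,dy=\sum_j\rho_jN_x(aw^j,b).$$

Fix $x_0\in S$ and $\eta>0$. The function

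$$a\mapsto\inf\Big\{\sum_iG_{x_0}(a^i,b^i):\ a^i\ge0,\ \sum_ia^i=a\Big\}$$

is finite and sublinear on $\mathbb R_+^K$, and it equals $m(x_0)$ at $\mathbf 1$. Take a subgradient at $\mathbf 1$ and subtract $\eta/K$ from each coordinate. By (6), the resulting vector $\gamma$ satisfies

$$G_x(a,b)\ge\gamma^Ta\ \text{ for all }a,b,\qquad \gamma^T\mathbf 1\ge m(x)-2\eta \tag{10}$$

for all $x$ in an open neighborhood $B$ of $x_0$. The function $g_0(v):=g(v)-\gamma^Tv$ is Lipschitz and positively homogeneous. Let $\chi\ge0$ be continuous and supported in $B$.

**Step 2: an inequality for each realization.** Let $\eta'>0$. We claim that

$$\int_S\chi(x)\,g_0\big(Y(x)^q\big)\,dx\ge-\eta'\sum_k\int_SY_k(x)^q\,dx \tag{11}$$

whenever $\tau:=\min_k\tau_k$ is small enough and $q<1$ is close enough to one. Here $Y^q=(Y_1^q,\dots,Y_K^q)$.

Suppose that (11) fails along a sequence with $\tau\to0$ and $q\to1$. Write $\delta=\delta(\tau)$ and $\delta_k=\delta(\tau_k)$. By homogeneity we may replace $Y_k^q$ by $F_k:=(\tau\delta^dY_k)^q$. Pass to a subsequence along which $\tau/\tau_k\to a_k\in[0,1]$, each $z_k$ converges, and each $(z_k-z_l)/\delta$ converges or tends to infinity in norm.

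Lemma 1(2) gives

$$\delta^{-d}\int_S F_k\le\text{const}\cdot(\tau/\tau_k)^q(\delta_k/\delta)^{d(1-q)},$$

and $1\le\delta_k^2/\delta^2\le1+\ln(\tau_k/\tau)$. So rows with $a_k=0$ contribute $o(\delta^d)$ to both sides and can be discarded. For the other rows, $\delta_k/\delta\to1$.

Split the remaining rows into groups, putting $k$ and $l$ together when $\|z_k-z_l\|/\delta$ stays bounded. For a given group choose a member $l$, let $x_*=\lim z_l$, and use coordinates of scale $\delta$ at $z_l$. By Lemma 1,

$$F_k\to a_kf_{k,x_*}(y-b_k),\qquad b_k:=\lim(z_k-z_l)/\delta,$$

for the members of the group, while $F_k\to0$ for the other groups. Lemma 1(2) gives dominated convergence on the balls of radius $r\delta$ about the chosen points. It also shows that the complement of these balls contributes at most $\delta^d\,o(1)$ as $r\to\infty$, uniformly along the sequence.

Consequently $\delta^{-d}\int\chi\,g_0(F)$ converges to a sum, over the groups, of terms

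$$\chi(x_*)\big(G_{x_*}(a',b)-\gamma^Ta'\big),$$

where $a'$ is $a$ with the entries outside the group set to zero. These terms are nonnegative by (10). On the other hand, $\delta^{-d}\sum_k\int F_k\to\sum_ka_k\ge1$. This contradicts the failure of (11).

**Step 3: expectations.** If $\min_k\tau_k$ is bounded below, all $Y_k(x)$ are bounded. Also $\mathbb EY_k(x)^q=1/(1-q)$. Take expectations in (11), multiply by $1-q$, and let first $q\uparrow1$ and then $\eta'\downarrow0$. This gives

$$\liminf_{q\uparrow1}\int_S\chi(x)\,(1-q)\,\mathbb E\,g\big(Y(x)^q\big)\,dx\ge\gamma^T\mathbf 1\int_S\chi. \tag{12}$$

For fixed $w$, the formula for moments in terms of tail probabilities gives

$$\mathbb E\big(\max_kw_kY_k(x)\big)^q=q\int_0^1\varepsilon^{-q}\ell_x^\varepsilon(w)\,d\varepsilon+O(1).$$

Since $w_k^q\to w_k$, we obtain, uniformly in $x$,

$$(1-q)\,\mathbb E\,g\big(Y(x)^q\big)=\int_0^1\langle\rho,\ell_x^\varepsilon\rangle\,(1-q)\varepsilon^{-q}\,d\varepsilon+o(1).$$

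The probability measures $(1-q)\varepsilon^{-q}d\varepsilon$ concentrate at zero as $q\uparrow1$. By (12) and the reverse Fatou lemma,

$$\int_S\chi(x)\limsup_{\varepsilon\to0}\langle\rho,\ell_x^\varepsilon\rangle\,dx\ge\gamma^T\mathbf 1\int_S\chi.$$

As $\chi$ is arbitrary, the upper limit is at least $m(x)-2\eta$ almost everywhere in $B$. Cover $S$ by finitely many such neighborhoods and let $\eta\to0$ along a sequence. □

### 3.3 Construction of a coupling

**Proposition 2.** *Let $D\subseteq S$ be compact, and let $x\mapsto\ell_x\in\mathcal L_x$ be continuous on $D$. There is a coupling for which $\ell_x^\varepsilon(w)\to\ell_x(w)$ uniformly on $D\times[0,1]^K$.*

*Proof.* **Step 1: finite approximation.** Fix $\eta>0$. At each point $x_0\in D$, approximate $\ell_{x_0}$ by a sum (4) with positive weights. Write each shift $b$ as $\Omega x_0$ with the skew-symmetric matrix $\Omega=bx_0^T-x_0b^T$. With shifts $\Omega x$, the approximation persists near $x_0$. On $S\setminus D$ use the single term $a=\mathbf 1$, $\Omega=0$.

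A partition of unity now gives finitely many continuous functions $\chi_i\ge0$, vectors $a^i\in(0,\infty)^K$ and skew-symmetric matrices $\Omega_k^i$ such that $\sum_i\chi_ia^i=\mathbf 1$ on $S$ and

$$\Big|\sum_i\chi_i(x)N_x\big(a^iw,(\Omega_k^ix)_k\big)-\ell_x(w)\Big|\le\eta\quad\text{on }D\times[0,1]^K. \tag{13}$$

**Step 2: an approximate coupling.** Let $\Pi_\eta$ be the sum over $i$ of the images of $\chi_i(z)\,dz\,d\tau$ under the maps

$$(z,\tau)\mapsto(z_k,\tau_k)_k:=\big(e^{\delta(\tau)\Omega_k^i}z,\ \tau/a_k^i\big)_k.$$

Here $\tau$ is restricted to an interval $(0,\tau_0)$ so short that the images lie in $\prod_kW_k$. Rotations preserve $dz$. So for small $\tau$ the $k$-th marginal density of $\Pi_\eta$ is

$$\sum_ia_k^i\,\chi_i\big(e^{-\delta(a_k^i\tau)\Omega_k^i}z\big),$$

which tends to one uniformly as $\tau\to0$.

For given $x,w,\varepsilon$, let $E_k:=\{w_kY_k(x)>1/\varepsilon\}$ and $\bar\varepsilon:=\varepsilon\,\delta(\varepsilon)^{-d}$. Define

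$$I_1:=1_{\bigcup_kE_k},\qquad I_2:=\sum_k1_{E_k}-I_1,\qquad L_1:=\ell_x(w),\qquad L_2:=\sum_kw_k-\ell_x(w).$$

All four are nonnegative. We claim that there is $r$ such that, for all $\varepsilon<1/r$ and $(x,w)\in D\times[0,1]^K$,

$$\varepsilon^{-1}\int_{|\ln(\tau_1/\bar\varepsilon)|\le r}I_\iota\,d\Pi_\eta\ge L_\iota-2\eta,\qquad\iota=1,2. \tag{14}$$

Otherwise (14) fails along a sequence with $r\to\infty$, $\varepsilon\to0$, $x\to x_0$ and $w\to w^0$. In the $i$-th summand, put $\tau=\bar\varepsilon v$ and let $z$ have coordinate $-y$ of scale $\delta(\varepsilon)$ at $x$. For fixed $(y,v)$ we have

$$dz\,d\tau=\varepsilon(1+o(1))\,dy\,dv,\qquad \frac{\delta(\tau_k)}{\delta(\varepsilon)}\to1,\qquad \frac{x-z_k}{\delta(\varepsilon)}\to y-\Omega_k^ix_0.$$

By Lemma 1(1), $1_{E_k}$ converges almost everywhere to the indicator of

$$\{(y,v):0<v<w_k^0a_k^if_{k,x_0}(y-\Omega_k^ix_0)\}.$$

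This set has measure $w_k^0a_k^i$, and the union over $k$ has measure $N_{x_0}(a^iw^0,(\Omega_k^ix_0)_k)$. Fatou's lemma and (13) give a contradiction.

**Step 3: letting the error vanish.** For $j\ge1$ let $\Pi^j:=\Pi_{2^{-j}}$. Choose $r_j$ for which (14) holds and which bounds $|\ln(\tau_k/\tau_1)|$ $\Pi^j$-almost everywhere. Choose $s_0<s_1<\cdots$ increasing so fast that, for every $j\ge1$:

- both gaps adjacent to $s_j$ are at least $2^jr_j$, and $s_{j-1}-r_j\ge j$;
- the marginal densities of $\Pi^j$ are within $2^{-j}$ of one when $\ln(1/\tau)\ge s_{j-1}-r_j$;
- inequality (14) for $\Pi^j$ applies when $\ln(1/\bar\varepsilon)\ge s_{j-1}-r_j$.

Let $\zeta_j$ be the piecewise linear tent function supported on $[s_{j-1},s_{j+1}]$ with $\zeta_j(s_j)=1$. Put

$$\Pi:=\sum_{j\ge1}\zeta_j\big(\ln(1/\tau_1)\big)\,\Pi^j.$$

The tents sum to one on $[s_1,\infty)$, and $\zeta_j$ changes by at most $2^{-j}$ when its argument moves by $r_j$. Replace that argument by $\ln(1/\tau_k)$ in the $k$-th marginal, and by $\ln(1/\bar\varepsilon)$ in (14). The $j$-th term then carries an error $O(2^{-j})$, and each fixed $j$ eventually drops out.

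It follows that the marginal densities $p_k(z,\tau)$ of $\Pi$ tend to one uniformly as $\tau\to0$, and that

$$\varepsilon^{-1}\int I_\iota\,d\Pi\ge L_\iota-o(1) \tag{15}$$

uniformly in $(x,w)$. Moreover, this lower bound uses only points at which $\max_k\tau_k=o(1)$.

**Step 4: exact marginals.** Let

$$\Pi':=\Pi\big/\max\{1,p_1(z_1,\tau_1),\dots,p_K(z_K,\tau_K)\}.$$

Its marginal densities are at most one, and it still satisfies (15). The $K$ missing parts of the marginals have the same total mass. Adding their product, normalized to have that mass, produces a coupling.

For this coupling, $\varepsilon^{-1}\mathbb EI_\iota\ge L_\iota-o(1)$ for $\iota=1,2$. But for $\varepsilon\le1$ we have exactly

$$\varepsilon^{-1}\mathbb E(I_1+I_2)=\sum_kw_k=L_1+L_2.$$

Hence $\ell_x^\varepsilon(w)=\varepsilon^{-1}\mathbb EI_1\to L_1$ uniformly. □

## 4 Attainable dependence – main results

### 4.1 Characterization

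Put $\underline\ell_x(w):=\min_{\ell\in\mathcal L_x}\ell(w)$.

**Theorem 1.** *Let Assumption 1 hold.*

1. *For every coupling and almost every $x\in S$,*
$$\limsup_{\varepsilon\to0}\ell_x^\varepsilon(w)\ge\underline\ell_x(w)\quad\text{for all }w,$$
*and the tail dependence function of $C_x$, if it exists, belongs to $\mathcal L_x$.*
2. *Let $D$ be the closure of an open subset of $S$. A continuous family $(\ell_x)_{x\in D}$ is the family of tail dependence functions of some coupling if and only if $\ell_x\in\mathcal L_x$ for every $x\in D$.*

*Proof.* Apply Proposition 1 to the countably many functionals with rational $\rho_j$ and $w^j$. The inequality in part 1 follows by Lipschitz continuity in $w$. A tail dependence function outside the compact convex set $\mathcal L_x$ is strictly separated from it by one of these functionals, which proves the rest of part 1.

Necessity in part 2 follows from part 1 and the continuity of $\ell_x$ and $\mathcal L_x$. Sufficiency is Proposition 2. □

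*Remark 1.* The bound $\underline\ell_x(w)$ is sharp. For fixed $w$ and $\eta>0$, combine local minimizers by a partition of unity, as in Step 1 of Proposition 2. This gives a continuous selection, and hence a coupling, with $\ell_x(w)\le\underline\ell_x(w)+\eta$ for every $x$.

### 4.2 Special case: two rows

For $K=2$, let $\nu_1,\dots,\nu_d$ be the eigenvalues of $H_1(x)^{-1}H_2(x)$, ordered so that the numbers

$$\kappa_j(x):=\frac{|\nu_j-1|}{\nu_j+1}$$

are nonincreasing. Define

$$\lambda^*(x):=\int_{x^\perp}\min\{f_{1,x},f_{2,x}\}\,dy,\qquad \Delta(x):=\max_{1\le j\le d}\,j\,\kappa_j(x).$$

Thus $1-\lambda^*(x)$ is the total variation distance between the two normal laws. Recall that the upper tail dependence coefficient of $C_x$ is $2-\ell_x(1,1)$.

**Theorem 2 (Fréchet–Hoeffding bound for two rows).** *Let Assumption 1 hold with $K=2$.*

1. *The function $N_x(\cdot,0)$ is the least element of $\mathcal L_x$, and one coupling attains it at every $x\in S$.*
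2. *For every coupling and almost every $x$,*
$$\liminf_{\varepsilon\to0}\ \mathbb P\{Y_2(x)>1/\varepsilon\mid Y_1(x)>1/\varepsilon\}\le\lambda^*(x)\le\prod_{j=1}^d\big(1-\kappa_j(x)^2\big)^{1/4}.$$
3. *A continuous function $\lambda$ on $S$ is the upper tail dependence coefficient of some coupling if and only if $0\le\lambda\le\lambda^*$.*

*Proof.* For symmetric convex sets $A,B$ one has $|A\cap(B+b)|\le|A\cap B|$ [1]. Apply this to the level sets of $w_1f_{1,x}$ and $w_2f_{2,x}$. The integral of the minimum of their translates is then largest when the centers coincide. Equivalently, $N_x(w,b)\ge N_x(w,0)$. By sublinearity, every sum (4) is at least $N_x(w,0)$. Proposition 2 completes part 1.

Part 2 follows from Theorem 1, the identity $2-N_x(\mathbf 1,0)=\lambda^*(x)$, and

$$\lambda^*(x)\le\int\sqrt{f_{1,x}f_{2,x}}=\prod_j\Big(\frac{2\sqrt{\nu_j}}{1+\nu_j}\Big)^{1/2}=\prod_j(1-\kappa_j^2)^{1/4}.$$

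Necessity in part 3 follows from part 2 by continuity. For sufficiency, apply Proposition 2 to the convex combination of $N_x(w,0)$ and $w_1+w_2$ with weights $\lambda/\lambda^*$ and $1-\lambda/\lambda^*$. □

*Remark 2.* For any $K$, the inequality $\max_kv_k\ge\sum_kv_k-\sum_{k<l}\min\{v_k,v_l\}$ gives

$$\underline\ell_x(\mathbf 1)\ge K-\sum_{k<l}\lambda^*_{kl}(x),$$

where $\lambda_{kl}^*$ refers to rows $k$ and $l$. When these overlaps are small, no coupling improves much on the Bonferroni bound.

### 4.3 Archimedean copulas

**Theorem 3.** *Let Assumption 1 hold with $K=2$, and let $1<\theta<\infty$. Then*

$$\theta\Delta(x)\le\tfrac12\quad\Longrightarrow\quad\|\cdot\|_\theta\in\mathcal L_x\quad\Longrightarrow\quad\theta\Delta(x)<8.$$

*Proof.* For a bivariate tail dependence function $\ell$, put $\ell^\circ(w):=w_1+w_2-\ell(w)$ and

$$M_\ell(s):=\big(\tfrac14+s^2\big)\int_{\mathbb R}e^{isu}\,\ell^\circ(e^{u/2},e^{-u/2})\,du.$$

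The integrand is bounded in modulus by $e^{-|u|/2}$. So $M_\ell(s)$ is continuous in $\ell$, and $M_\ell$ determines $\ell$.

Suppose that $\ell(w)=\int\max\{w_1p_1,w_2p_2\}$ for positive probability densities $p_1,p_2$, and put $L=\ln(p_2/p_1)$. Then

$$\ell^\circ(e^{u/2},e^{-u/2})=\int\sqrt{p_1p_2}\,e^{-|u-L|/2},$$

so $M_\ell$ is the Hellinger transform

$$M_\ell(s)=\int\sqrt{p_1p_2}\;e^{isL}. \tag{16}$$

**The transform of an admissible function.** Take $p_k=f_{k,x}(\cdot-b_k)$ and diagonalize $H_1$ and $H_2$ simultaneously. Under the probability measure proportional to $\sqrt{p_1p_2}$,

$$L=\text{const}+\sum_{j=1}^d\big(\pm\kappa_jZ_j^2+\alpha_jZ_j\big).$$

Here the $Z_j$ are independent standard normal variables, and all $\alpha_j$ vanish when $b=0$. The characteristic function of the $j$-th term is

$$(1\mp2i\kappa_js)^{-1/2}\exp\Big(-\frac{\alpha_j^2s^2}{2(1\mp2i\kappa_js)}\Big).$$

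Its modulus is at most $(1+4\kappa_j^2s^2)^{-1/4}$. Positive weights $a_1,a_2$ only rescale (16) and multiply it by a phase. Summing over the terms of (4) and passing to the closure, we get

$$|M_\ell(s)|\le M_\ell(0)\prod_{j=1}^d(1+4\kappa_j^2s^2)^{-1/4}\qquad(\ell\in\mathcal L_x). \tag{17}$$

**The transform of $\|\cdot\|_\theta$.** If $V_1,V_2$ are independent standard exponential variables, then

$$\|w\|_\theta=\frac{\mathbb E\max_kw_kV_k^{-1/\theta}}{\Gamma(1-1/\theta)}.$$

By (16) and the product formula for the gamma function, its transform $M_\theta$ satisfies

$$\frac{M_\theta(s)}{M_\theta(0)}=\frac{|\Gamma(1-\frac1{2\theta}+\frac{is}\theta)|^2}{\Gamma(1-\frac1{2\theta})^2}=\prod_{j\ge1}\frac1{1+\gamma_j^2s^2},\qquad \gamma_j:=\frac1{\theta j-1/2}. \tag{18}$$

**Necessity.** Since $\theta j-\frac12\ge\theta(j-\frac12)$, the product in (18) is at least $1/\cosh(\pi s/\theta)$. If $\|\cdot\|_\theta\in\mathcal L_x$, then (17) gives

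$$\prod_j(1+4\kappa_j^2s^2)^{1/4}\le e^{\pi s/\theta}\qquad(s>0).$$

For $\kappa_j>0$ take $s=1/\kappa_j$. Each of the first $j$ factors is at least $5^{1/4}$, so $\theta j\kappa_j\le4\pi/\ln5<8$.

**Sufficiency.** Suppose that $\theta\Delta\le1/2$. Then $2\kappa_j<\gamma_j$ for all $j\le d$. For $0\le\alpha<\gamma$, the function

$$\Big(\frac{1-i\alpha s}{1-i\gamma s}\Big)^{1/2}$$

is an infinitely divisible characteristic function, with Lévy density $(e^{-u/\gamma}-e^{-u/\alpha})/(2u)$ on $(0,\infty)$. Therefore

$$\frac{(1\mp2i\kappa_js)^{1/2}}{1+\gamma_j^2s^2}=\Big(\frac{1\mp2i\kappa_js}{1\mp i\gamma_js}\Big)^{1/2}(1\mp i\gamma_js)^{-1/2}(1\pm i\gamma_js)^{-1}$$

is a characteristic function. So is the product of the factors in (18) with $j>d$.

With $\ell_0:=N_x(\cdot,0)$, it follows that $M_\theta/M_{\ell_0}$ is the Fourier transform of a finite positive measure $\sigma$. Fourier uniqueness and homogeneity give

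$$w_1+w_2-\|w\|_\theta=\int\ell_0^\circ\big(w_1e^{-v/2},w_2e^{v/2}\big)\,\sigma(dv).$$

Set $w_1=1$ and let $w_2\to\infty$. The left side tends to one, and the integrand increases to $e^{-v/2}$. Hence $\int e^{-v/2}d\sigma=1$, and likewise $\int e^{v/2}d\sigma=1$. Thus

$$\|w\|_\theta=\int N_x\big((w_1e^{-v/2},w_2e^{v/2}),0\big)\,\sigma(dv),$$

which belongs to $\mathcal L_x$ by (5). □

We now return to the model of [4], which replaces $C_x$ in (2) by a fixed Archimedean copula $C$.

**Corollary 1.** *Let Assumption 1 hold.*

1. *Let $C$ be Archimedean with index $\theta\in(1,\infty)$. Suppose either that $K=2$ and $D=\{x\in S:\theta\Delta(x)\le1/2\}$, or that all $\Sigma_k$ are proportional, all $\beta_k$ are equal and $D=S$. Then there is a coupling for which the ratio of the true violation probability to the one computed from $C$ tends to one as either of them tends to zero. The convergence is uniform in $h$ and in the decisions with direction in $D$.*
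2. *For any $K$ and any coupling, at almost every $x$ where some pair of rows has $\Delta(x)\ge8$, the copula $C_x$ does not have tail dependence function $\|\cdot\|_\theta$ for any $\theta\in(1,\infty)$.*

*Proof.* In the first case of part 1, $\|\cdot\|_\theta\in\mathcal L_x$ on $D$ by Theorem 3. In the second case all $f_{k,x}$ coincide, so $N_x(w,0)=\max_kw_k$. The same conclusion then follows from (5) and the exponential representation of $\|w\|_\theta$ used above, which holds for any $K$.

Take the coupling given by Proposition 2. Write the individual violation probabilities as $\varepsilon w_k$ with $\max_kw_k=1$. Both joint probabilities are at least $\varepsilon$, and both equal $\varepsilon(\|w\|_\theta+o(1))$ uniformly. This proves part 1.

For part 2, apply Theorems 1 and 3 to each pair of rows. □

Part 2 also applies to models in which $\theta$ depends on $x$, as in [15, 19].

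### 4.4 Many rows

For two rows, the best coupling aligns the directions in which the rows are largest. With more rows, elongated profiles can overlap more when they are shifted, as the triangles do in the construction of a Kakeya set.

**Theorem 4.** *Let $n=3$, $K=2^m$ and $x_0=(0,0,1)$. Let the rows be normal with*

$$x^T\Sigma_kx=x_1^2+K^2(x_2-s_kx_1)^2+2x_3^2,\qquad s_k=(k-1)/K.$$

*There are absolute constants $c,c'>0$ such that, for all $x$ in a neighborhood of $x_0$ (depending on $K$),*

$$\frac{cK}{\ln K}\le\underline\ell_x(\mathbf 1)\le\frac{c'K}{\ln K},\qquad N_x(\mathbf 1,0)>\frac K9.$$

*For large $K$, the set $\mathcal L_x$ has no least element at these points.*

*Proof.* By (6), it suffices to prove the estimates at $x_0$. With $\phi$ the standard normal density, (3) gives

$$f_k(y):=f_{k,x_0}(y)=K\phi(y_1)\,\phi\big(K(y_2-s_ky_1)\big).$$

**Aligned profiles.** For $|y_1|\ge1$ the centers $s_ky_1$ are at least $1/K$ apart. Hence

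$$N_{x_0}(\mathbf 1,0)\ge K\Big(\int_{|u|\ge1}\phi\Big)\Big(\int_{|u|\le1/2}\phi\Big)>\frac K9.$$

**Lower bound.** We use Córdoba's argument [5]. The function $f_k(\cdot-b_k)$ is at least $K\phi(1)^2$ on a translate $P_k$ of

$$\{|y_1|\le1,\ |y_2-s_ky_1|\le1/K\}.$$

We have $|P_k|=4/K$ and $|P_k\cap P_l|\le4/(K|k-l|)$ for $k\ne l$. By the Cauchy–Schwarz inequality, for any nonempty set $I$ of indices,

$$\Big|\bigcup_{k\in I}P_k\Big|\ge\frac{(\sum_{k\in I}|P_k|)^2}{\sum_{k,l\in I}|P_k\cap P_l|}\ge\frac{4|I|}{K(3+2\ln K)}.$$

Apply this to $I=\{k:a_k>u\}$ and integrate over $u>0$. We obtain

$$N_{x_0}(a,b)\ge\frac{4\phi(1)^2}{3+2\ln K}\sum_ka_k.$$

Summing over the terms of (4) proves the lower bound.

**Upper bound.** We adapt Keich's construction [14] to the Gaussian weight. Since $\underline\ell_x(\mathbf 1)\le K$, we may assume $m\ge1000$.

Let $u(s)$ start at $u(0)=-\sqrt m$ and solve $u'=1+u^2$ until it reaches $\sqrt m$, after which it stays constant. It reaches $\sqrt m$ before time $\pi$, and $(\ln(1+u^2))'\le2\sqrt m$ almost everywhere. Put $u_i:=u(2\pi i/m)$.

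Write $s_k=\sum_{i=1}^m\alpha_{ki}2^{-i}$ with binary digits $\alpha_{ki}$, and take

$$b_k:=\Big(0,\,-\sum_i\alpha_{ki}2^{-i}u_i\Big).$$

For fixed $y_1$, the $k$-th profile is then centered at $y_2=\sum_i\alpha_{ki}2^{-i}(y_1-u_i)$. Write

$$\int\max_kf_k(y-b_k)\,dy_2=\phi(y_1)F(y_1).$$

Profiles whose centers lie in an interval of length $l$ contribute at most $1+Kl$ to $F$. Grouping the indices $k$ by their first $j$ digits gives

$$F(y_1)\le2^j+K\sum_{i\ge1}2^{-i}|y_1-u_{j+i}|.$$

If $|y_1|\le\sqrt m$, write $y_1=u(s)$ with $s<\pi$ and take $j=\lfloor sm/(2\pi)\rfloor\le m/2$. Then

$$|y_1-u_{j+i}|\le\frac{2\pi i}m(1+y_1^2)\,e^{4\pi i/\sqrt m}\le\frac{2\pi i}m(1+y_1^2)\Big(\frac32\Big)^i.$$

Since $\sum_ii(3/4)^i=12$, we get

$$F(y_1)\le\sqrt K+24\pi(1+y_1^2)K/m.$$

This also holds for $|y_1|>\sqrt m$, because $F\le K$. Integration against $\phi$ gives $N_{x_0}(\mathbf 1,b)\le\sqrt K+48\pi K/m$.

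**No least element.** Suppose that $\ell$ is the least element of $\mathcal L_x$. We show that $\ell=N_x(\cdot,0)$, which contradicts the estimates for large $K$.

By Theorem 2, the two functions agree on vectors $w$ with at most two nonzero entries. Take sums (4) with positive weights converging to $\ell$. Evaluating (16) at $s=0$ for rows $1$ and $k$ gives

$$\sum_i\sqrt{a_1^ia_k^i}\;e^{-Q_k(b_k^i-b_1^i)}\to1,$$

where $Q_k$ is a positive definite quadratic form. We have $\sum_i\sqrt{a_1^ia_k^i}\le1$, and $1-e^{-Mv}\le M(1-e^{-v})$ for $M\ge1$, $v\ge0$. So the same limit holds for every positive definite form.

Thus the Hellinger affinity of the two probability densities

$$(i,y)\mapsto a_k^if_{k,x}(y-b_k^i)\qquad\text{and}\qquad(i,y)\mapsto a_1^if_{k,x}(y-b_1^i)$$

tends to one, and their $L^1$ distance tends to zero. Replacing the first by the second for each $k$ turns the sum (4) into $N_x(w,0)$. Hence $\ell=N_x(\cdot,0)$. □

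By Theorem 1 and Remark 1, the least asymptotic joint risk for these rows near $x_0$ is of order $K/\ln K$ times the common individual risk.

## 5 Examples

*Example 1 (similar covariance matrices).* Take two normal rows, and let $\gamma$ be the ratio of the largest to the smallest eigenvalue of $\Sigma_1^{-1}\Sigma_2$. Formula (3) can be written as

$$y^TH_k(x)y=\frac{2\min_s(y-sx)^T\Sigma_k(y-sx)}{x^T\Sigma_kx},$$

so all $\nu_j$ lie in $[1/\gamma,\gamma]$. By Corollary 1, an Archimedean model of index $\theta$ is asymptotically exact for some matrix, at all decisions, whenever

$$\theta(n-1)\frac{\gamma-1}{\gamma+1}\le\frac12.$$

*Example 2 (different covariance matrices).* Take two centered normal rows with $n=30$, $\Sigma_1=I_{30}$ and $\Sigma_2=\operatorname{diag}(I_{15},16I_{15})$. By the Kantorovich inequality, the coupling $t_2=\Sigma_2^{1/2}t_1$ has correlation at least $0.8$ at every decision.

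Put $\nu=1/(x^T\Sigma_2x)$. Vectors orthogonal to $x$ and supported in one block are eigenvectors of $H_1^{-1}H_2$. So $\nu$ and $16\nu$ are eigenvalues, each of multiplicity at least 14. Since $(1+\nu)(1+16\nu)\ge25\nu$, Theorem 2 gives

$$\lambda^*(x)\le(16/25)^7<0.044.$$

Suppose that both individual risks equal $\varepsilon$. For every coupling and almost every $x$, the joint risk exceeds $1.95\,\varepsilon$ for arbitrarily small values of $\varepsilon$. The Gumbel–Hougaard parameters $\theta=2$ and $\theta=10$ predict about $1.41\,\varepsilon$ and $1.07\,\varepsilon$.

Moreover, $\nu\le1/4$ or $16\nu\ge4$. Hence $\kappa_{14}\ge3/5$ and $\Delta\ge8.4$ everywhere, and no index $\theta>1$ is attainable on a set of positive measure.

*Example 3 (different generators).* A normal row and a Laplace row with the same scale matrix have $\kappa_j=1/3$ for all $j$. For $n=2$, every index $\theta\in(1,3/2]$ is attainable at all decisions. For $n\ge25$, no index $\theta>1$ is attainable on a set of positive measure.

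*Remark 3.* Heavy tails behave differently. In Example 2, let both blocks have size $n/2$ and let the rows be Student with a fixed number of degrees of freedom. The same linear coupling makes $Tx$ bivariate Student with correlation parameter at least $0.8$. Its tail dependence coefficient is then bounded away from zero uniformly in $n$ [12]. For normal rows, the bound of Theorem 2 decays exponentially in $n$.

## 6 Conclusion

For elliptical rows with Weibull-type tails, the attainable continuous families of tail dependence functions are exactly the continuous selections from the sets $\mathcal L_x$. For two rows, the strongest tail dependence is given by the overlap of two normal densities. An Archimedean model of index $\theta>1$ is asymptotically realizable when $\theta\Delta\le1/2$, and fails almost everywhere when $\theta\Delta\ge8$. For many rows the least risk is still determined by $\mathcal L_x$, but finding it involves a Kakeya-type minimization.

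We have not obtained error bounds at a fixed level $p$. The corresponding characterization for heavy-tailed or bounded rows also remains open.
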